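\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Gap}{\mathcal{J}}
\newcommand{\CS}{D_{CS}}
\newcommand{\CC}{\widehat{D}_{CS}}
\newcommand{\ACS}{D_{ACS}}
\newcommand{\rmax}{\lVert r\rVert_\infty}

\begin{document}

\title{On the Optimal Codelength of Causal Rejection Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A causal rejection sampler (CRS) reads i.i.d.\ samples from a proposal $P$ and stops at an index $K$ whose sample follows a target $Q$.
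Goc and Flamich proved that $\Ent[K]$ is at least the channel simulation divergence $\CS[Q\|P]$, and that greedy rejection sampling exceeds it by at most $\log_2(e+1)\approx1.895$ bits, a constant that is sharp for that algorithm.
We show that the best constant over all CRSs is exactly $\log_2e\approx1.443$ bits.
Our sampler visits the levels of $dQ/dP$ in the opposite order to the greedy one.
More generally, we find the best constant for R\'enyi entropy of every order $\alpha$: it is $\log_2(1/\alpha)/(1-\alpha)$ bits for $\alpha<1$ and infinite for $\alpha>1$.
Non-causal samplers cannot improve any of these constants.
For each individual pair $(Q,P)$, we determine the least entropy of a CRS within $0.644$ bits, and within an error that vanishes as the overlap of $Q$ and $P$ does.
Finally, for non-degenerate product distributions and $\alpha<1$, we show under a moment condition that causal samplers match non-causal ones up to an exponentially small error.
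\end{abstract}

\section{Introduction}
\noindent
Suppose that Alice and Bob share i.i.d.\ samples $X_1,X_2,\ldots\sim P$, and that Alice wants Bob to hold a sample from another distribution $Q$.
She can pick an index $K$ with $X_K\sim Q$ and describe it to him, at a cost within one bit of $\Ent[K]$.
This is the basic step of sampling-based channel simulation \cite{harsha,liElGamal}.
If Alice must accept or reject each sample before she sees the next, her procedure is a causal rejection sampler (CRS) \cite{liuVerdu}.
\par
Goc and Flamich \cite{goc} introduced the channel simulation divergence $\CS[Q\|P]$ and proved that, in bits,
\begin{align}
\CS[Q\|P]\leq\Ent[K]\leq\CS[Q\|P]+\log_2(e+1).
\label{eq:source}
\end{align}
The lower bound holds for every CRS, and the upper bound for greedy rejection sampling (GRS) \cite{harsha,flamichTheis}.
They also showed that $\log_2(e+1)$ cannot be lowered for GRS, so any improvement needs a different sampler.
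Their appendices give a second pair of bounds, one bit apart, in terms of a related divergence $\ACS$.
\par
Much of the later work concerns a different quantity: the entropy of a channel's output \emph{conditioned on the common randomness}, for a random input.
This lies above the functional information \cite{liElGamal,fsw}, and can be brought within $\log_2e$ bits of it by the ring toss code \cite{ringToss} or the Poisson functional representation \cite{functional}; Li \cite{li} sharpens the upper bound further.
These results do not improve (\ref{eq:source}).
The Poisson functional representation is not causal, and the ring toss index is geometric, with unconditional entropy at least $D_\infty[Q\|P]$.
\par
Hill, Alajaji and Linder \cite{hill} study the present problem under Campbell's exponential codelength, whose optimum is within one bit of the R\'enyi entropy $\Ent_\alpha[K]$ of an order $\alpha<1$ \cite{campbell}.
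They show that the optimal asymptotic rate is the R\'enyi divergence $D_{1/\alpha}[Q\|P]$, and that causal samplers whose index has a non-increasing mass function need a strictly larger rate.
A constant-gap R\'enyi characterization for the conditional problem appears in \cite{functional}, whose authors report that Fan and Wagner obtained a related one for a fixed target and proposal.
We know the latter only through that report.
Accordingly, we claim no priority for the R\'enyi version $\CS^\alpha$ of the divergence, for the bound $\CS^\alpha\leq\Ent_\alpha[K]$, or for the existence of a constant gap when non-causal samplers are allowed.
\par
\textit{Contributions.}
We introduce descending rejection sampling (DRS, Algorithm~\ref{alg:drs}), together with a causal extension to unbounded density ratios, and prove the following.
\begin{itemize}
\item For every $Q\ll P$ there is a CRS with
\begin{align*}
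\Ent[K]\leq\CS[Q\|P]+\log_2e,
\end{align*}
and for every $\alpha\in(0,1)$ there is one with $\Ent_\alpha[K]\leq\CS^\alpha[Q\|P]+\log_2(1/\alpha)/(1-\alpha)$ (Theorem~\ref{thm:main}).
If $dQ/dP$ is bounded, a single sampler with optimal expected runtime satisfies all these bounds.
\item Each constant is the best possible, even among non-causal samplers, and no finite constant exists for $\alpha>1$ (Theorem~\ref{thm:sharp}).
\item The one-bit gap to $\ACS$ in \cite{goc} can be reduced to $2\log_2(5/4)<0.644$ bits.
Moreover, our sampler is within $\delta\log_2(e/\delta)$ bits of the best CRS, where $1-\delta$ is the total variation distance between $Q$ and $P$, and a similar bound holds for every $\alpha<1$ (Theorem~\ref{thm:instance}).
\item For non-degenerate $n$-fold products and $\alpha<1$, under a moment condition, the causal and non-causal optima differ by $\Oh(e^{-cn})$ (Theorem~\ref{thm:product}).
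Hence the separation in \cite{hill} disappears once its monotonicity hypothesis is dropped.
\end{itemize}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Density ratio $r=dQ/dP$, a finite level $L_1\geq\rmax$, shared i.i.d.\ samples $X_1,X_2,\ldots\sim P$.}
\For{$k=1$ \KwTo $\infty$}{
$S_k\gets\int\min\{r,L_k\}\,dP$\;
$L_{k+1}\gets L_k-S_k$\;
Draw $U_k$ uniformly from $(0,1)$\;
\If{$r(X_k)>L_{k+1}+U_kS_k$}{\KwRet{$X_k,k$}}
}
\caption{Descending rejection sampling.}
\label{alg:drs}
\end{algorithm}

\section{Background}
\noindent
\textit{Notation.}
From here on information is measured in nats, so $\log_2e$ bits becomes the constant $1$.
We fix Borel probability measures $Q\ll P$ on a Polish space, and write $r=dQ/dP$ and $\rmax$ for its $P$-essential supremum.
We put $t_+=\max\{t,0\}$, $\ln_+t=(\ln t)_+$, $\phi(t)=-t\ln t$ and $\Ent_b(t)=\phi(t)+\phi(1-t)$, with the convention $0\cdot\infty=0$.
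The R\'enyi divergence of order $s>1$ is $D_s[Q\|P]=\frac1{s-1}\ln\int r^s\,dP$.
For a random positive integer $K$ we write
\begin{align*}
p_k=\Prob[K=k],\qquad S_k=\Prob[K\geq k],\qquad q_k=p_k/S_k,\qquad\imath_K=-\ln p_K,
\end{align*}
and sums over $k$ omit terms with $S_k=0$.
We always set $\beta=1-\alpha$.
The R\'enyi entropy is $\Ent_\alpha[K]=\beta^{-1}\ln\sum_kp_k^\alpha=\beta^{-1}\ln\Exp[e^{\beta\imath_K}]$, with $\Ent_1[K]=\Ent[K]=\Exp[\imath_K]$.
The Jensen gap of a function $F$ at a random variable $\xi$ is $\Gap_F(\xi)=F(\Exp[\xi])-\Exp[F(\xi)]$.
If $F_2-F_1$ is concave, then $\Gap_{F_1}\leq\Gap_{F_2}$.

\begin{definition}[Samplers]
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P$.
A \emph{sampler} for $Q$ is a random positive integer $K$ on the same probability space with $X_K\sim Q$.
It is a \emph{CRS} if $K$ is a stopping time for the filtration generated by the $X_i$ and by independent private randomness.
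We write $R_\alpha$ for the infimum of $\Ent_\alpha[K]$ over all samplers, and $R^c_\alpha$ for the infimum over all CRSs.
\end{definition}

Given a sampler, let $a_k$ be the $P$-density of the measure $\Prob[K=k,X_k\in\cdot\,]$.
Then, $P$-almost everywhere,
\begin{align}
\textstyle\sum_ka_k=r,\qquad a_k\leq1,\qquad\text{and for a CRS,}\quad a_k\leq S_k.
\label{eq:densities}
\end{align}
The last bound holds because $\{K\geq k\}$ is independent of $X_k$.
\par
\textit{Width functions.}
Following \cite{goc}, let
\begin{align*}
w(h)=P(r>h),\qquad W(h)=\int_0^hw(t)\,dt=\int\min\{r,h\}\,dP.
\end{align*}
The function $w$ is a non-increasing, right-continuous probability density bounded by $1$.
The two divergences of \cite{goc} are $\CS=\int_0^\infty\phi(w)\,dh$ and $\ACS=\int_0^\infty\Ent_b(w)\,dh$; we drop the argument $[Q\|P]$ when it is clear.
Since $W$ maps $(0,\rmax)$ bijectively onto $(0,1)$, we may use $u=W(h)$ as the variable of integration.
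To this end, let $U$ be uniform on $(0,1)$, and define
\begin{align*}
\tau(u)=\frac1{w(W^{-1}(u))},\qquad Z=\ln\frac{\tau(U)}U.
\end{align*}
Note that $\tau$ is non-decreasing and $\tau\geq1$.

\section{Descending Rejection Sampling and Its Runtime}
\noindent
GRS cuts the region under the graph of $r$ into horizontal slabs, starting from the bottom, and spends one proposal on each slab.
The thickness of slab $k$ is the probability of reaching step $k$.
DRS follows the same rule starting from the top.

\begin{lemma}
\label{lem:correct}
Let $r$ be bounded. Algorithm~\ref{alg:drs} is a CRS for $Q$.
Its levels decrease to $0$, and
\begin{align*}
\Prob[K\geq k]=W(L_k)=L_k-L_{k+1},\qquad p_k=\int_{L_{k+1}}^{L_k}w\,dh,\qquad\Exp[K]=L_1.
\end{align*}
\end{lemma}
\begin{proof}
As $0\leq W(h)\leq h$, the levels are non-negative and non-increasing.
Their limit $L$ satisfies $W(L)=0$, so $L=0$.
Suppose that step $k$ is reached with probability $W(L_k)$, which is true for $k=1$.
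The acceptance rule then gives $a_k=\min\{r,L_k\}-\min\{r,L_{k+1}\}$.
Hence $p_k=W(L_k)-W(L_{k+1})$, and step $k+1$ is reached with probability $W(L_{k+1})$.
Summing over $k$ gives $\sum_ka_k=r$ and $\Exp[K]=\sum_k(L_k-L_{k+1})=L_1$.
\end{proof}

By (\ref{eq:densities}), every CRS has $\Exp[K]\geq\rmax$ \cite[Thm.~III.1]{goc}.
Thus DRS with $L_1=\rmax$ has the least possible expected runtime.

\section{R\'enyi Channel Simulation Divergences}
\noindent
We use two divergences.
The first is the R\'enyi differential entropy of $w$.
The second also accounts for the probability that a causal sampler is still running when it reaches a given level.

\begin{definition}
For $\alpha>0$ with $\alpha\neq1$, and for $\alpha\in(0,1)$ respectively, let
\begin{align*}
\CS^\alpha&=\frac1\beta\ln\int_0^\infty w^\alpha\,dh=\frac1\beta\ln\Exp[\tau(U)^\beta],&
\CC^\alpha&=\frac1\beta\ln\int_0^\infty\frac{w^\alpha}{W^\beta}\,dh=\frac1\beta\ln\Exp[e^{\beta Z}].
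\end{align*}
Let $\CS^1=\CS=\Exp[\ln\tau(U)]$ and $\CC^1=\Exp[Z]=\CS+1$.
Finally, let $c_\alpha=\beta^{-1}\ln(1/\alpha)$ for $\alpha\in(0,1)$, and $c_1=1$.
\end{definition}

Both divergences are non-increasing in $\alpha$, by the monotonicity of power means.
Their other properties that we need are as follows.

\begin{lemma}
\label{lem:properties}
Let $\alpha\in(0,1]$.
\begin{enumerate}[label=(\Roman*)]
\item $\CS^\alpha\leq\CC^\alpha\leq\CS^\alpha+c_\alpha$. \hfill\textbf{(Comparison)}
\item Let $\ell_k>0$ be constants and $0\leq a_k\leq\ell_k$ be functions with $\sum_ka_k\leq r$.
Put $p_k=\int a_k\,dP$ and $s=\sum_kp_k$.
If $F$ is one of $t\mapsto t^\alpha$, $\phi$ and $\Ent_b$, then \hfill\textbf{(Slab bound)}
\begin{align*}
\sum_k\ell_kF(p_k/\ell_k)\geq\int_{\{W\leq s\}}F(w)\,dh.
\end{align*}
\item $\CS^\alpha\leq R_\alpha\leq R_\alpha^c$. \hfill\textbf{(Converse)}
\end{enumerate}
\end{lemma}
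\begin{proof}
(I): The case $\alpha=1$ and the first inequality are immediate.
Since $\tau(u)^\beta$ is non-decreasing and $u^{-\beta}$ is decreasing, Chebyshev's association inequality gives $\Exp[\tau(U)^\beta U^{-\beta}]\leq\Exp[\tau(U)^\beta]/\alpha$.
\par
(II): Let $h_s=\sup\{h:W(h)\leq s\}\in[0,\infty]$.
Fix $z>0$, and put $I=\{k:p_k>z\ell_k\}$, $\ell=\sum_{k\in I}\ell_k\leq1/z$ and $\ell'=\min\{\ell,h_s\}$.
Since $\sum_{k\in I}a_k\leq\min\{r,\ell\}$, we have $\sum_{k\in I}p_k\leq\min\{W(\ell),s\}=W(\ell')$.
Therefore
\begin{align*}
\sum_k(p_k-z\ell_k)_+\leq W(\ell')-z\ell'\leq\int_0^{h_s}(w-z)_+\,dh.
\end{align*}
Subtracting both sides from $s$ proves the claim for $F(t)=\min\{t,z\}$.
For linear $F$ it is an equality.
As in the convexity proof of \cite{goc}, we now mix these functions.
For $t\in[0,1]$ and $\alpha<1$,
\begin{align}
t^\alpha=\alpha\beta\int_0^\infty\frac{\min\{t,z\}}{z^{2-\alpha}}\,dz,\quad
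\phi(t)=\int_0^1\frac{\min\{t,z\}-tz}z\,dz,\quad
\Ent_b(t)=\int_0^1\frac{\min\{t,z\}-tz}{z(1-z)}\,dz.
\label{eq:mixtures}
\end{align}
The integrands are non-negative, so Tonelli's theorem gives (II).
\par
(III): By (\ref{eq:densities}), part (II) applies to any sampler with $\ell_k=1$ and $s=1$.
\end{proof}

\section{The Optimal Codelength of Causal Rejection Samplers}
\noindent
Our main result rests on the following comparison between the self-information of the DRS index and the variable $Z$.

\begin{theorem}
\label{thm:order}
Let $r$ be bounded and let $K$ be returned by Algorithm~\ref{alg:drs}, from any finite level $L_1\geq\rmax$.
For every non-decreasing convex function $\Phi$ on $[0,\infty)$,
\begin{align}
\Exp[\Phi(\imath_K)]\leq\Exp[\Phi(Z)].
\label{eq:order}
\end{align}
Furthermore,
\begin{align}
\Ent[K]\leq\CS+1-\tfrac16e^{-2(\CS+1)}.
\label{eq:slack}
\end{align}
\end{theorem}
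\begin{proof}
The comparison need not hold slab by slab, because averaging $w$ over a slab incurs a loss.
Like \cite{goc}, we therefore carry a correction term from one step to the next. Ours is
\begin{align*}
\psi(t)=\int_0^t\min\{\tfrac12,(1-s)_+\}\,ds.
\end{align*}
The inequality for one step is the following lemma, proved in Appendix~\ref{app:step}.

\begin{lemma}
\label{lem:step}
Let $0\leq x\leq y\leq c$ with $c>0$, and let $\xi:[0,1]\to[x,y]$ be measurable.
Put $p=\int_0^1\xi\,ds$, $q=p/c$ and $\sigma(s)=1-c^{-1}\int_0^s\xi(t)\,dt$. Then
\begin{align}
p\ln_+\frac1p+\psi(x)\leq\int_0^1\xi\ln_+\frac1{\sigma\xi}\,ds+\psi((1-q)y).
\label{eq:step}
\end{align}
If $y\leq1$, the inequality remains true with $pq^2/6$ added to its left side.
\end{lemma}

Fix $z\in(0,1]$ and put $x_k=S_kw(L_k)/z$.
For a step with $S_k>0$, apply the lemma to
\begin{align*}
c=S_k/z,\qquad\xi(s)=c\,w(L_k-sS_k),\qquad x=x_k,\qquad y=c\,w(L_{k+1}).
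\end{align*}
By Lemma~\ref{lem:correct}, we have $p=p_k/z$, $q=q_k$, $\sigma(s)=W(L_k-sS_k)/S_k$ and $(1-q)y=x_{k+1}$.
Multiplying (\ref{eq:step}) by $z$ and substituting $h=L_k-sS_k$ gives
\begin{align*}
p_k\ln_+\frac z{p_k}\leq\int_{L_{k+1}}^{L_k}w\ln_+\frac z{wW}\,dh+z\psi(x_{k+1})-z\psi(x_k).
\end{align*}
We sum over $k$. Since $\psi(x_1)\geq0$ and $x_k\to0$, we obtain
\begin{align*}
\Exp[(\imath_K+\ln z)_+]\leq\int_0^\infty w\ln_+\frac z{wW}\,dh=\Exp[(Z+\ln z)_+].
\end{align*}
Every non-decreasing convex $\Phi$ has the form $\Phi(t)=\Phi(0)+\int(t-a)_+\,\nu(da)$ for a measure $\nu$ on $[0,\infty)$.
Taking $z=e^{-a}$ and integrating proves (\ref{eq:order}).
\par
For $z=1$ we have $y\leq1$ in every step, so the same summation gives $\Ent[K]+\frac16\sum_kp_kq_k^2\leq\CS+1$.
By $q_k\geq p_k$ and Jensen's inequality, $\sum_kp_kq_k^2\geq\Exp[e^{-2\imath_K}]\geq e^{-2\Ent[K]}\geq e^{-2(\CS+1)}$.
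This proves (\ref{eq:slack}).
\end{proof}

We can now state the main theorem.
The margin in (\ref{eq:slack}) is what lets us cover unbounded density ratios with the same constant.

\begin{theorem}
\label{thm:main}
Let $Q\ll P$ and $\alpha_0\in(0,1]$ satisfy $\CS^{\alpha_0}<\infty$.
There is a CRS such that, for all $\alpha\in[\alpha_0,1]$ simultaneously,
\begin{align*}
\CS^\alpha\leq\Ent_\alpha[K]\leq\CC^\alpha\leq\CS^\alpha+c_\alpha.
\end{align*}
In particular, $\Ent[K]\leq\CS+1$.
If $r$ is bounded, Algorithm~\ref{alg:drs} satisfies these bounds for all $\alpha\in(0,1]$.
\end{theorem}
\begin{proof}
The outer inequalities are in Lemma~\ref{lem:properties}.
For bounded $r$, the middle one is (\ref{eq:order}) with $\Phi(t)=e^{\beta t}$, or with $\Phi(t)=t$ if $\alpha=1$.
For unbounded $r$, we write $Q$ as a mixture of targets with bounded ratios and run DRS on one of them; Appendix~\ref{app:unbounded} gives the construction and its analysis.
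\end{proof}

If $\CS^\alpha=\infty$, the bound at order $\alpha$ holds trivially, for instance for GRS.
Next, we show that neither the constants nor the range of orders can be improved.

\begin{theorem}
\label{thm:sharp}
With suprema over all pairs $Q\ll P$ with $\CS^\alpha<\infty$,
\begin{align*}
\sup\,(R^c_\alpha-\CS^\alpha)=\sup\,(R_\alpha-\CS^\alpha)=
\begin{cases}c_\alpha,&0<\alpha\leq1,\\ \infty,&1<\alpha<\infty.\end{cases}
\end{align*}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to bound the second supremum from below.
Let $A$ be a set with $P(A)=\epsilon\in(0,1)$.
\par
For $\alpha\leq1$, take $Q=P(\cdot\mid A)$, so that $\CS^\alpha=\ln(1/\epsilon)$.
We use a majorization argument of the kind in \cite[Thm.~10]{li}.
Any sampler has $X_K\in A$, so $\Prob[K\in I]\leq1-(1-\epsilon)^n$ for every set $I$ of $n$ indices.
Let $G$ be geometric with masses $g_k=\epsilon(1-\epsilon)^{k-1}$. For every $z>0$,
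\begin{align*}
\sum_k(p_k-z)_+\leq\max_{n\geq0}\{1-(1-\epsilon)^n-nz\}=\sum_k(g_k-z)_+.
\end{align*}
By (\ref{eq:mixtures}), $\Ent_\alpha[K]\geq\Ent_\alpha[G]$.
The right side equals $\beta^{-1}\ln\big(\epsilon^\alpha/(1-(1-\epsilon)^\alpha)\big)$ for $\alpha<1$ and $\Ent_b(\epsilon)/\epsilon$ for $\alpha=1$.
In both cases it is $\ln(1/\epsilon)+c_\alpha+o(1)$ as $\epsilon\to0$.
\par
For $\alpha>1$, take
\begin{align}
Q=aP+(1-a)P(\cdot\mid A)
\label{eq:example}
\end{align}
with $a=\epsilon^{1-1/\alpha}$.
As $w=1$ on $[0,a)$, we have $\CS^\alpha\leq\frac1{\alpha-1}\ln\frac1a$.
For any sampler, the numbers $\Prob[K=k,X_k\notin A]$ sum to at most $a$.
The numbers $\Prob[K=k,X_k\in A]$ are each at most $\epsilon$ and sum to at most $1$.
Minkowski's inequality gives $(\sum_kp_k^\alpha)^{1/\alpha}\leq a+\epsilon^{1-1/\alpha}=2a$.
Hence $\Ent_\alpha[K]-\CS^\alpha\geq\ln\frac1a-\frac\alpha{\alpha-1}\ln2$, which diverges as $\epsilon\to0$.
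\end{proof}

For $\alpha<1$, GRS is not within any constant of $\CS^\alpha$.
On the target (\ref{eq:example}) with $a$ fixed, it rejects the first sample with probability $(1-a)(1-\epsilon)$ and then waits for a sample in $A$.
Its gap therefore tends to $c_\alpha-\ln(1-a)$ as $\epsilon\to0$, and this is unbounded as $a\to1$.
\par
Theorem~\ref{thm:sharp} concerns the worst pair $(Q,P)$.
The last result of this section locates the causal optimum for every pair.

\begin{theorem}
\label{thm:instance}
Let $Q\ll P$ and $\delta=\int\min\{r,1\}\,dP$.
\begin{enumerate}[label=(\Roman*)]
\item Put $\gamma_\alpha(\delta)=-\beta^{-1}\ln(1-\delta^\alpha+\alpha\delta)$ for $\alpha\in(0,1)$, and $\gamma_1(\delta)=\delta\ln(e/\delta)$. Then, for $\alpha\in(0,1]$,
\begin{align*}
\CC^\alpha-\gamma_\alpha(\delta)\leq R_\alpha^c\leq\CC^\alpha.
\end{align*}
\item $\ACS\leq R_1^c\leq\ACS+2\ln(5/4)$.
If $r$ is bounded, Algorithm~\ref{alg:drs} satisfies this upper bound for some $L_1\in[\rmax,\rmax+1)$.
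\end{enumerate}
\end{theorem}
\begin{proof}
(I): The upper bound follows from Theorem~\ref{thm:main}.
Consider any CRS, and put $m(u)=\min\{1,u+\delta\}$.
By (\ref{eq:densities}) we have $p_k\leq\delta$, so $S_k\leq m(u)$ whenever $S_{k+1}<u<S_k$.
\par
Let $\alpha<1$.
Lemma~\ref{lem:properties}(II), applied to $(a_k)_{k\geq j}$ with $\ell_k=S_k$, gives $\sum_{k\geq j}S_kq_k^\alpha\geq\int_0^{S_j}\tau^\beta\,du$.
The numbers $t_0=0$ and $t_k=S_k^{-\beta}$ are non-decreasing, so
\begin{align*}
\sum_kp_k^\alpha=\sum_j(t_j-t_{j-1})\sum_{k\geq j}S_kq_k^\alpha
\geq\sum_j(t_j-t_{j-1})\int_0^{S_j}\tau^\beta\,du
=\sum_kt_k\int_{S_{k+1}}^{S_k}\tau^\beta\,du
\geq\int_0^1\Big(\frac\tau m\Big)^\beta du.
\end{align*}
Both $\tau(u)$ and $u/m(u)$ are non-decreasing.
Chebyshev's association inequality under the density $\alpha u^{-\beta}$ thus gives
\begin{align*}
\int_0^1\Big(\frac\tau m\Big)^\beta du\geq\int_0^1\Big(\frac\tau u\Big)^\beta du\cdot\alpha\int_0^1m^{-\beta}\,du=e^{\beta\CC^\alpha}(1-\delta^\alpha+\alpha\delta).
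\end{align*}
For $\alpha=1$, the same lemma with $F=\phi$ gives
\begin{align*}
\Ent[K]=\sum_kS_k\phi(q_k)-\sum_kp_k\ln S_k\geq\CS-\int_0^1\ln m(u)\,du=\CS+1-\gamma_1(\delta).
\end{align*}
\par
(II): The chain rule gives $\Ent[K]=\sum_kS_k\Ent_b(q_k)$.
The lower bound, which is due to \cite{goc}, follows from Lemma~\ref{lem:properties}(II) with $\ell_k=S_k$.
\par
For the upper bound, we first show that if $\xi$ takes values in an interval $[b,b+d]$ contained in $[0,\frac12]$ or in $[\frac12,1]$, then
\begin{align}
\Gap_{\Ent_b}(\xi)\leq2d\ln(5/4).
\label{eq:binarygap}
\end{align}
By symmetry we may assume that $b+d\leq\frac12$, and also that $d>0$.
For $t\in[0,1]$, let $F_1(t)=\Ent_b(b+dt)$ and $F_2(t)=2d\,\Ent_b(t/2)$.
Since $(b+dt)(1-b-dt)\geq dt(1-dt)\geq dt(1-t/2)$, we have $-F_1''(t)\leq d/(t(1-t/2))=-F_2''(t)$.
Hence $\Gap_{F_1}\leq\Gap_{F_2}$.
As $F_2$ lies above its chord, $\Gap_{F_2}\leq2d\max_t\{\Ent_b(t/2)-t\ln2\}=2d\ln(5/4)$, which proves (\ref{eq:binarygap}).
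\par
Now let $r$ be bounded and put $h_*=\inf\{h\geq0:w(h)\leq\frac12\}\leq\rmax$.
We choose $L_1$ so that no interval $(L_{k+1},L_k)$ contains $h_*$.
If $h_*=0$, take $L_1=\rmax$.
Otherwise, note that by continuity every $h>0$ has a preimage under $L\mapsto L-W(L)$, and that this preimage lies in $[h+W(h),h+1]$.
Starting from $h_*$, take successive preimages, and let $L_1$ be the first term that is at least $\rmax$.
\par
On $(L_{k+1},L_k)$, the values of $w$ then lie in an interval of length $d_k$ on one side of $\frac12$, with $\sum_kd_k\leq1$.
Their mean is $q_k$, so (\ref{eq:binarygap}) gives
\begin{align*}
\Ent[K]-\ACS=\sum_k\Big(S_k\Ent_b(q_k)-\int_{L_{k+1}}^{L_k}\Ent_b(w)\,dh\Big)\leq2\ln(5/4)\sum_kS_kd_k\leq2\ln(5/4).
\end{align*}
The case of unbounded $r$ is treated at the end of Appendix~\ref{app:unbounded}.
\end{proof}

\section{Product and Gaussian Channel Simulation}
\noindent
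We now take the target $Q^{\otimes n}$ and the proposal $P^{\otimes n}$, and mark the corresponding quantities with the argument $n$.
If $Q\neq P$, the overlap $\delta$ is at most $(\int\sqrt r\,dP)^n$, which decays exponentially.
Theorem~\ref{thm:instance}(I) then gives $R_1^c(n)=\CS(n)+1+\Oh(e^{-cn})$ for some $c>0$.
At orders below one, the gap to the divergence vanishes instead.

\begin{theorem}
\label{thm:product}
Let $\alpha\in(0,1)$.
Suppose that $D_s[Q\|P]<\infty$ for some $s>1/\alpha$, and that $r$ is not $Q$-almost surely constant.
Then, for some $c>0$,
\begin{gather}
\CS^\alpha(n)\leq R_\alpha(n)\leq R_\alpha^c(n)\leq\CS^\alpha(n)+\Oh(e^{-cn}),
\label{eq:expgap}\\
\CS^\alpha(n)=nD_{1/\alpha}[Q\|P]+\tfrac12\ln n+\Oh(1).
\label{eq:expansion}
\end{gather}
Let $\widetilde P$ be the probability measure proportional to $r^{1/\alpha}dP$, and let $V$ be the variance of $\ln r$ under $\widetilde P$.
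If $\ln r$ is non-lattice under $\widetilde P$, the $\Oh(1)$ term converges to $\frac12\ln(2\pi V)+\frac{\alpha-1/2}{1-\alpha}\ln\alpha$.
\end{theorem}
\begin{proof}
We begin with (\ref{eq:expansion}), using a tilted form of a decomposition known in the Shannon case \cite{fsw,li}.
Under $\widetilde P$, the variable $\ln r$ has moments of all orders, a mean $\mu$, and variance $V>0$.
Let $\Sigma_n$ be a sum of $n$ independent copies of it, and let $E$ be an independent standard exponential variable.
The density of $\Sigma_n-\alpha E$ is
\begin{align}
g_n(x)=\frac1\alpha\Exp\big[e^{-(\Sigma_n-x)/\alpha}\mathbf 1[\Sigma_n>x]\big]=\frac1{\alpha^2}\int_0^\infty e^{-b/\alpha}\,\Prob[x<\Sigma_n\leq x+b]\,db.
\label{eq:gn}
\end{align}
By a change of measure, the width function of the product pair at $e^x$ equals $\alpha\,(\int r^{1/\alpha}dP)^ne^{-x/\alpha}g_n(x)$.
With the rescaled density $\bar g_n(y)=\sqrt{nV}g_n(n\mu+y\sqrt{nV})$, this yields
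\begin{align}
\CS^\alpha(n)=nD_{1/\alpha}[Q\|P]+\frac12\ln(nV)+\frac{\alpha\ln\alpha}\beta+\frac1\beta\ln\int\bar g_n^\alpha\,dy.
\label{eq:identity}
\end{align}
The Berry--Esseen theorem gives $\Prob[x<\Sigma_n\leq x+b]\leq C(1+b)/\sqrt n$ for all $x$, $b$ and $n$.
By (\ref{eq:gn}), the densities $\bar g_n$ are uniformly bounded, so $\int\bar g_n^\alpha\geq(\sup\bar g_n)^{-\beta}$ stays away from zero.
Each even moment of $\bar g_n$ is bounded in $n$.
For an even integer $j>\beta/\alpha$, H\"older's inequality gives
\begin{align*}
\int_{|y|>T}\bar g_n^\alpha\,dy\leq\Big(\int y^j\bar g_n\,dy\Big)^\alpha\Big(\int_{|y|>T}|y|^{-j\alpha/\beta}\,dy\Big)^\beta,
\end{align*}
which tends to zero as $T\to\infty$, uniformly in $n$.
So $\int\bar g_n^\alpha$ is also bounded above, and (\ref{eq:expansion}) follows.
\par
Let $g$ be the standard normal density.
Stone's local limit theorem \cite{stone} states that for i.i.d.\ non-lattice summands of finite variance and each $b>0$,
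\begin{align*}
\sqrt{nV}\,\Prob[x<\Sigma_n\leq x+b]-b\,g\big((x-n\mu)/\sqrt{nV}\big)\to0\quad\text{uniformly in }x.
\end{align*}
Dominated convergence in (\ref{eq:gn}) then gives $\bar g_n\to g$ pointwise.
By the uniform bounds above, $\int\bar g_n^\alpha\to\int g^\alpha=(2\pi)^{\beta/2}\alpha^{-1/2}$.
Substituting into (\ref{eq:identity}) gives the stated limit.
\par
For (\ref{eq:expgap}), it suffices by Theorem~\ref{thm:main} to bound $\CC^\alpha(n)-\CS^\alpha(n)$.
Fix $\alpha'\in(\alpha,1)$, and put $\beta'=1-\alpha'$ and $\Delta=\CS^\alpha(n)-\CS^{\alpha'}(n)$.
Since $r$ is not $Q$-almost surely constant, $D_{1/\alpha}>D_{1/\alpha'}$.
By (\ref{eq:expansion}) at both orders, $\Delta$ grows linearly in $n$.
Let $\tau$ refer to the product pair, and let $\epsilon=e^{-\beta'\Delta/2}$.
Monotonicity gives $\epsilon\,\tau(1-\epsilon)^{\beta'}\leq\exp(\beta'\CS^{\alpha'}(n))$, that is, $\ln\tau(1-\epsilon)\leq\CS^\alpha(n)-\Delta/2$.
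Splitting the integral at $1-\epsilon$, we find
\begin{align*}
e^{\beta\CC^\alpha(n)}=\int_0^1\Big(\frac{\tau(u)}u\Big)^\beta du\leq e^{\beta\CS^\alpha(n)}\Big(\frac{e^{-\beta\Delta/2}}\alpha+(1-\epsilon)^{-\beta}\Big).
\end{align*}
The last factor is $1+\Oh(e^{-cn})$.
\end{proof}

\textit{Gaussian channel simulation.}
Let $Q=\mathcal N(\theta,1)$ and $P=\mathcal N(0,1)$ with $\theta\neq0$.
For every $\alpha\in(0,1)$, Theorem~\ref{thm:product} gives
\begin{align*}
R_\alpha^c(n)=\frac{n\theta^2}{2\alpha}+\frac12\ln(2\pi n\theta^2)+\frac{\alpha-1/2}{1-\alpha}\ln\alpha+o(1),
\end{align*}
and the same expansion holds for $R_\alpha(n)$.
By contrast, for $\alpha\leq1/2$, causal samplers whose index has a non-increasing mass function have infinite asymptotic rate on this pair \cite[Sec.~V]{hill}.
The two results are consistent, since our samplers do not have that monotonicity property.

\section{Discussion and Future Work}
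\noindent
Reversing the order in which a rejection sampler visits the levels of $dQ/dP$ lowers the constant in (\ref{eq:source}) to its optimal value of $\log_2e$ bits.
It also gives the optimal constant at every R\'enyi order below one, where the gap of GRS is unbounded.
\par
As in \cite{goc}, our bounds concern a fixed pair $(Q,P)$.
The law of $K$ depends on the pair only through $w$, so one code for $K$ serves all inputs of a channel whose width function does not depend on the input.
We do not claim to improve the conditional entropy bounds of \cite{functional,li} for general channels.
\par
Two questions remain.
We do not know the best constant in Theorem~\ref{thm:instance}(II).
For $\alpha>1$, Theorem~\ref{thm:sharp} shows that a constant-gap characterization needs a quantity other than $\CS^\alpha$, and it would be interesting to find one with a sharp constant.

\appendices

\section{The One-Step Inequality}
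\label{app:step}
\noindent
We prove Lemma~\ref{lem:step}. Define
\begin{align*}
\chi(\rho)=\psi(1)-\psi(\rho)=
\begin{cases}
\frac38-\frac\rho2,&0\leq\rho\leq\frac12,\\
\frac12(1-\rho)_+^2,&\rho\geq\frac12.
\end{cases}
\end{align*}
We first show that every random variable $\zeta$ with values in $[\rho,1]$, where $0\leq\rho\leq1$, satisfies
\begin{align}
\Gap_\phi(\zeta)\leq\chi(\rho).
\label{eq:gap}
\end{align}
Write $\zeta=\rho+(1-\rho)\eta$ with $\eta\in[0,1]$.
The function $t\mapsto(1-\rho)^2\phi(t)-\phi(\rho+(1-\rho)t)$ is concave on $[0,1]$, since its second derivative is $(1-\rho)^2\big(\frac1{\rho+(1-\rho)t}-\frac1t\big)\leq0$.
As $0\leq\phi\leq1/e<3/8$ on $[0,1]$, we get $\Gap_\phi(\zeta)\leq(1-\rho)^2\Gap_\phi(\eta)\leq\frac38(1-\rho)^2$.
This is clearly at most $\chi(\rho)$ for $\rho\geq\frac12$.
For $\rho\leq\frac12$ we have $\chi(\rho)-\frac38(1-\rho)^2=\rho(2-3\rho)/8\geq0$.
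This proves (\ref{eq:gap}).
\par
Now put $f(t)=t\ln_+(1/t)$ and $y'=(1-q)y$, and regard $\xi$ as a random variable on $[0,1]$. Let
\begin{align*}
G=\int_0^1\xi\Big(\ln_+\frac1{\sigma\xi}-\ln_+\frac1\xi\Big)ds.
\end{align*}
Then (\ref{eq:step}) is equivalent to
\begin{align}
\Gap_f(\xi)\leq G+\psi(y')-\psi(x).
\label{eq:goal}
\end{align}
We shall use the substitution $\xi\,ds=-c\,d\sigma$, under which $\sigma$ runs from $1$ to $1-q$.
The case $y=0$ is trivial.
\par
\textit{Case 1: $y>1$.}
For $0<\sigma\leq1$, the function $t\mapsto\ln_+\frac1{\sigma t}-\ln_+\frac1t$ is non-increasing.
Using $\xi\leq y\leq c$ and $\ln_+(1/t)\geq(1-t)_+\geq\psi'(t)$, we get
\begin{align*}
G\geq c\int_{1-q}^1\ln_+\frac1{\sigma y}\,d\sigma=\frac cy\int_{y'}^y\ln_+\frac1t\,dt\geq\psi(y)-\psi(y').
\end{align*}
Since $\psi(y)=\psi(1)$, the right side of (\ref{eq:goal}) is at least $\chi(x)$.
\par
If $p\geq1$, then $\Gap_f(\xi)\leq0\leq\chi(x)$.
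If $p<1$, then $x<1$, and $f$ lies above the line $\ell(t)=\phi(x)(1-t)/(1-x)$ on all of $[x,\infty)$.
Thus $\Gap_f(\xi)\leq\phi(p)-\ell(p)$.
The last expression is the Jensen gap of $\phi$ at the $\{x,1\}$-valued variable with mean $p$, so it is at most $\chi(x)$ by (\ref{eq:gap}).
\par
\textit{Case 2: $0<y\leq1$.}
Put $\rho=x/y$ and $\theta=p/y$.
Then $\rho\leq\theta\leq1$, and $q\leq\theta$ because $y\leq c$.
By (\ref{eq:gap}), $\Gap_f(\xi)=y\,\Gap_\phi(\xi/y)\leq y\chi(\rho)$. Also,
\begin{align*}
G=-c\int_0^q\ln(1-t)\,dt\geq\frac{pq}2+\frac{pq^2}6.
\end{align*}
Both assertions of the lemma therefore follow once we show that
\begin{align}
\frac{pq}2+\psi(y')-\psi(x)\geq y\chi(\rho).
\label{eq:last}
\end{align}
Suppose first that $y'\geq x$.
Since $\psi'$ is non-increasing and $y\leq1$,
\begin{align*}
\psi(y')-\psi(x)=y\int_\rho^{1-q}\psi'(yt)\,dt\geq y\big(\psi(1-q)-\psi(\rho)\big).
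\end{align*}
Since $\psi'(t)\leq1-t$ on $[0,1]$, we also have $pq/2\geq yq^2/2\geq y(\psi(1)-\psi(1-q))$.
Adding the two bounds gives (\ref{eq:last}).
\par
Suppose next that $y'<x$.
Since $\psi'\leq\frac12$, the left side of (\ref{eq:last}) is at least
\begin{align*}
\frac y2(\theta q+1-q-\rho)\geq\frac y2\big(1-\rho-\theta(1-\theta)\big).
\end{align*}
If $\rho\leq\frac12$, we use $\theta(1-\theta)\leq\frac14$.
If $\rho\geq\frac12$, we use $\theta(1-\theta)\leq\rho(1-\rho)$.
In both cases the resulting lower bound is $y\chi(\rho)$. \qed

\section{Unbounded Density Ratios}
\label{app:unbounded}
\noindent
We complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:instance}(II) when $\rmax=\infty$.
Here $|\cdot|$ denotes Lebesgue measure.
\par
\textit{The sampler.}
Choose $\epsilon\in(0,\frac14)$ and put $\epsilon_n=2^{1-n}\epsilon$.
Choose $b_1<b_2<\cdots<1$ with $1-b_n\leq\epsilon_{n+1}$.
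Partition $(0,1)$ into
\begin{align*}
B_1=(\epsilon_1,b_1],\qquad B_n=(\epsilon_n,\epsilon_{n-1}]\cup(b_{n-1},b_n]\quad(n\geq2),
\end{align*}
and put $s_n=|B_n|$.
Then $s_1\geq\frac12$, and $s_n\leq2\epsilon_n$ for $n\geq2$.
Let $A_n=W^{-1}(B_n)$, a union of at most two bounded intervals, and let $\lambda_n(h)=|A_n\cap(0,h]|$.
We have $\int\lambda_n(r)\,dP=\int_{A_n}w\,dh=s_n$ and $\sum_n\lambda_n(r)=r$.
Hence $dQ_n/dP=\lambda_n(r)/s_n$ defines probability measures with bounded density ratios and $Q=\sum_ns_nQ_n$.
\par
The sampler privately draws $N$ with $\Prob[N=n]=s_n$.
It then runs DRS for $Q_N$ on the samples with indices $2^{N-1}(2k-1)$, $k\geq1$, and rejects all other samples.
This is a CRS for $Q$.
Let $K_n$ be the DRS index for $Q_n$.
The index sets are disjoint, so given $N=n$, the variable $\imath_K$ has the law of $\imath_{K_n}-\ln s_n$.
\par
\textit{The components.}
Let $w_n$, $W_n$ and $Z_n$ refer to the pair $(Q_n,P)$.
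For $u\in B_n$, put $v(u)=|B_n\cap(0,u]|$, and define $\widetilde Z=\ln(\tau(U)/v(U))$. Note that $\widetilde Z\geq Z$.
The map $h\mapsto\lambda_n(h)/s_n$ carries $A_n$ onto $\{w_n>0\}$, up to endpoints, and scales lengths by $1/s_n$.
For $h$ in the interior of $A_n$, we have $\lambda_n(r)>\lambda_n(h)$ exactly when $r>h$. Consequently,
\begin{align*}
w_n(\lambda_n(h)/s_n)=w(h),\qquad W_n(\lambda_n(h)/s_n)=v(W(h))/s_n.
\end{align*}
It follows that $Z_n-\ln s_n$ has the law of $\widetilde Z$ given $U\in B_n$, and that
\begin{align}
\sum_ns_n\CS[Q_n\|P]=\CS,\qquad\sum_ns_n\ACS[Q_n\|P]=\ACS.
\label{eq:additive}
\end{align}
\par
\textit{Completing Theorem~\ref{thm:main}.}
Let $\beta_0=1-\alpha_0$, and put $\Phi_\beta(t)=\int_0^te^{\beta s}\,ds$ for $\beta\in[0,\beta_0]$.
The bound $\Ent_\alpha[K]\leq\CC^\alpha$ is equivalent to $\Exp[\Phi_\beta(\imath_K)]\leq\Exp[\Phi_\beta(Z)]$.
The right side is finite by assumption and Lemma~\ref{lem:properties}(I), and so is $\CS$.
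\par
The function $\Phi_\beta(t)-t$ is non-decreasing and convex.
Applying (\ref{eq:order}) to it and adding (\ref{eq:slack}) gives
\begin{align*}
\Exp[\Phi_\beta(\imath_{K_n})]\leq\Exp[\Phi_\beta(Z_n)]-\tfrac16e^{-2(\CS[Q_n\|P]+1)}.
\end{align*}
We shift both variables by $a=-\ln s_n\geq0$, using $\Phi_\beta(t+a)=\Phi_\beta(a)+e^{\beta a}\Phi_\beta(t)$.
We then average over $n$ and keep only the margin for $n=1$.
Since $s_1\geq\frac12$, and hence $\CS[Q_1\|P]\leq2\CS$ by (\ref{eq:additive}), we obtain
\begin{align*}
\Exp[\Phi_\beta(\imath_K)]\leq\Exp[\Phi_\beta(\widetilde Z)]-\eta,\qquad\eta=\tfrac1{12}e^{-4\CS-2}.
\end{align*}
The number $\eta>0$ depends neither on $\beta$ nor on the partition.
Moreover, $\Phi_\beta(\widetilde Z)-\Phi_\beta(Z)=\int_Z^{\widetilde Z}e^{\beta s}\,ds$ is non-decreasing in $\beta$.
Writing $\Phi=\Phi_{\beta_0}$, it therefore suffices to choose the partition so that
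\begin{align}
\Exp[\Phi(\widetilde Z)]=\int_0^1\Phi\Big(\ln\frac{\tau(u)}{v(u)}\Big)du\leq\Exp[\Phi(Z)]+\eta.
\label{eq:partition}
\end{align}
We split the integral into three ranges.
\begin{itemize}
\item The range $(0,2\epsilon]$ is the union of the intervals $(\epsilon_n,2\epsilon_n]$, $n\geq1$, on which $v(u)=u-\epsilon_n$.
It contributes at most $\sum_n\Lambda(\epsilon_n)$, where $\Lambda(t)=\int_0^t\Phi(\ln(\tau(\frac12)/s))\,ds$.
Since $\beta_0<1$, we have $\Lambda(t)=\Oh(t^\kappa)$ as $t\to0$ for some $\kappa>0$.
So this contribution tends to $0$ as $\epsilon\to0$.
\item The range $(2\epsilon,b_1]$ contributes at most $\int_{2\epsilon}^1\Phi(\ln(\tau(u)/(u-\epsilon)))\,du$.
The integrand is dominated by the integrable function $\Phi(\ln(2\tau(u)/u))$.
So this bound tends to $\Exp[\Phi(Z)]$ as $\epsilon\to0$.
\item On $(b_{n-1},b_n]$ we have $v\geq\epsilon_n$.
The range $(b_1,1)$ thus contributes at most $\sum_{n\geq2}\int_{b_{n-1}}^1\Phi(\ln(\tau(u)/\epsilon_n))\,du$.
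Each integrand is integrable on $(0,1)$.
\end{itemize}
The first two bounds do not depend on the $b_n$.
Fix $\epsilon$ so that they sum to at most $\Exp[\Phi(Z)]+\eta/2$.
Then choose each $b_{n-1}$ so close to $1$ that the $n$th term of the third bound is at most $2^{-n}\eta$.
This proves (\ref{eq:partition}). \qed
\par
\textit{Completing Theorem~\ref{thm:instance}(II).}
Use the same construction, and start DRS for each $Q_n$ from the level supplied by the bounded case.
By (\ref{eq:additive}),
\begin{align*}
\Ent[K]=\Ent[N]+\sum_ns_n\Ent[K_n]\leq\Ent[N]+\ACS+2\ln(5/4).
\end{align*}
Since $s_n\leq2^{2-n}\epsilon$ for $n\geq2$, we have $\Ent[N]\to0$ as $\epsilon\to0$.
Hence $R_1^c\leq\ACS+2\ln(5/4)$. \qed

\end{document}
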